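\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Limits of the Hansel method for $(b,k)$-hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For integers $b\geq k\geq 4$, a $(b,k)$-hash code is a set of $b$-ary words in which every $k$ words take $k$ different symbols in some coordinate.

The Fredman--Koml\'os upper bound on the rate of such codes, and its refinements by Della Fiore, Costa and Dalai and by others, are proved by fixing some codewords and applying Hansel's covering lemma to the rest.

We limit how far this method can go by constructing codes of high rate which need not be hash codes but satisfy the inequalities it uses. If the fixed words are drawn uniformly from large subcodes and the lemma is applied to all other words, none of the eight bounds in the conference paper of Della Fiore, Costa and Dalai can be lowered by $10\%$. If the fixed words are arbitrary and the lemma is applied to arbitrary large subcodes, then for every $b=k\geq4$ the Fredman--Koml\'os bound cannot be lowered by a factor $4.4$, although its ratio to the known lower bounds is of order $k^2$. Finally, if $b=k$ and $k-d$ words are fixed, where $2\leq d\leq k-2$, no covering inequality that depends only on the sizes of the parts gains more than a factor $6d+2d^3/k$.
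\end{abstract}

\begin{IEEEkeywords}
perfect hashing, hypergraph covering, zero-error capacity
\end{IEEEkeywords}

\section{Introduction}

Fix integers $b\geq k\geq4$. We say that a coordinate \emph{separates} some words of $\{1,\ldots,b\}^n$ if their symbols there are pairwise different. A set $\C$ of words is a \emph{$(b,k)$-hash code} if every $k$ of its words are separated by some coordinate. The coordinates of such a code form a perfect hash family. Its words allow zero-error decoding with lists of size $k-1$ on a channel where any $k-1$ inputs, but no $k$, can produce a common output \cite{Elias}. We write
$$
R_{(b,k)}=\limsup_{n\to\infty}\frac1n\log\max|\C|\,,
$$
where the maximum is over hash codes of length $n$ and $\log$ is the binary logarithm. With $b^{\underline{j}}=b(b-1)\cdots(b-j+1)$, put
$$
\theta_j=\frac{b^{\underline{j}}}{b^j}\,,\qquad
\Lambda_j=\log\frac{b-j}{k-j-1}\,,\qquad
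F_j=\theta_{j+1}\Lambda_j\,,
$$
and let $F=F_{k-2}$. Fredman and Koml\'os \cite{FK} proved that
\begin{equation}
\frac{1}{k-1}\log\frac{1}{1-\theta_k}\leq R_{(b,k)}\leq F\,.
\label{eq:FK}
\end{equation}
For $b=k$ we have $F=k!/k^{k-1}$, and the two sides differ by a factor asymptotic to $k^2\ln2$. In this case the lower bound has been improved in \cite{XY}, \cite{LS}, without changing its leading term. We do not consider $k=3$, for which see the recent paper \cite{Trif}.

On the other side, K\"orner and Marton \cite{KM} showed that $R_{(b,k)}\leq F_j$ for all $j\leq k-2$. Further improvements are due to Arikan \cite{Arikan}, to Dalai, Guruswami and Radhakrishnan \cite{DGR}, to Guruswami and Riazanov \cite{GR} and to Costa and Dalai \cite{CD}. Della Fiore, Costa and Dalai \cite{DCD} (see also \cite{DCD2}) obtained the eight bounds in Table~\ref{tab:limits} by partitioning the code according to prefixes and estimating a quadratic form. They suggested that a finer analysis could give more, and conjectured that
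\begin{equation}
R_{(b,k)}\leq\min_{2\leq j\leq k-2}\left(\frac{1}{\log\frac{b}{j-1}}+\frac1{F_j}\right)^{-1}.
\label{eq:conj}
\end{equation}

In this paper we ask how much more such refinements can give. The proof in \cite{DCD} has three ingredients: a partition into subcodes, a rule for selecting $j$ codewords, and Hansel's lemma. We allow each of them in turn to be changed, and we construct codes which the resulting arguments cannot exclude.
\begin{itemize}
\item Suppose the $j\geq2$ words are drawn uniformly from a large subcode and the lemma is applied to all other words. Then no partition and no estimate of the quadratic form gives a bound below the number $P(b,k)$ of Theorem~\ref{th:sub}. In all cases of Table~\ref{tab:limits} this is within $10\%$ of \cite{DCD}. Also $P(k,k)\geq F(1-kF)$, so for $b=k$ the relative gain over $F$ is exponentially small in $k$.
\item Suppose the words are selected in any way and the lemma is applied to any large subcode. Then no bound below the number $Q(b,k)$ of Theorem~\ref{th:weak} follows, and $Q(k,k)\geq0.229\,F$ for all $k\geq4$. The reason is that, for $b=k$, the Fredman--Koml\'os bound is tight up to this constant for a list version of perfect hashing.
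\item Suppose $j=k-d$ words are selected in any way, $2\leq d\leq k-2$, and the lemma is replaced by any covering inequality in the sizes of the parts. For $b=k$ the gain is at most a factor $6d+2d^3/k$. For fixed $d\geq3$ it is a factor $1+o(1)$ when $t=b-k\to\infty$ and $t^2\log t=o(k)$ (Theorem~\ref{th:sizes}).
\end{itemize}
The last item rests on a construction of coverings of the complete $d$-uniform hypergraph by multipartite hypergraphs with small parts. As the density of the parts tends to zero, the number of hypergraphs used is optimal within a factor $e(d-1)+o(1)$ (Theorem~\ref{th:cover}).

Our codes are not claimed to be hash codes. The results are thus limits on these methods of proof, and not lower bounds on $R_{(b,k)}$. The closest earlier observation we know is at the end of \cite{DCD}: when the kernel of the quadratic form is maximized by uniform distributions, a better estimate of the form is of no help. That remark keeps all three ingredients fixed. A limitation of the concatenation method for lower bounds is proved in \cite{LS}.

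\begin{table}[t]
\def\arraystretch{1.15}
\caption{The upper bounds of \cite{DCD} and the limits of the method. The last three columns are rounded downwards.}
\label{tab:limits}
\centering
\begin{tabular}{cllll}
$(b,k)$ & \cite{DCD} & $P(b,k)$ & $Q(b,k)$ & Lower bound \eqref{eq:FK}\\
\hline
$(5,5)$ & 0.16894 & 0.15894 & 0.0804 & 0.0141\\
$(6,5)$ & 0.34512 & 0.31180 & 0.143 & 0.0350\\
$(6,6)$ & 0.08475 & 0.08023 & 0.0328 & 0.00448\\
$(7,7)$ & 0.04090 & 0.03893 & 0.0136 & 0.00147\\
$(8,8)$ & 0.01889 & 0.01815 & 0.00575 & 0.000495\\
$(9,8)$ & 0.05616 & 0.05194 & 0.0122 & 0.00174\\
$(10,9)$ & 0.02773 & 0.02626 & 0.00548 & 0.000655\\
$(11,10)$ & 0.01321 & 0.01272 & 0.00244 & 0.000246\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:method} recalls the method. Sections~\ref{sec:sub}, \ref{sec:weak} and \ref{sec:sizes} treat its three ingredients, and Section~\ref{sec:constr} contains the construction of the coverings.

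\section{Outline of the Method}
\label{sec:method}

For a hypergraph $G$, let $\tau(G)$ be the fraction of its vertices that are not isolated. We use Hansel's lemma in the following standard form, and recall the proof of \cite{Nilli}.

\begin{lemma}[\cite{Hansel}, \cite{KM}, \cite{Nilli}]
\label{le:hansel}
Let $G_1,\ldots,G_m$ be $c$-partite $d$-uniform hypergraphs on the same $N$ vertices. If every set of more than $\alpha$ vertices contains an edge of some $G_i$, then
$$
\log\frac{c}{d-1}\,\sum_{i=1}^m\tau(G_i)\geq\log\frac N\alpha\,.
$$
\end{lemma}
\begin{IEEEproof}
Independently for each $i$, choose $d-1$ parts of $G_i$ at random and delete the non-isolated vertices of the other parts. No edge survives, so at most $\alpha$ vertices do. If $v$ is non-isolated in $n_v$ hypergraphs, this gives $\sum_v((d-1)/c)^{n_v}\leq\alpha$. Now apply Jensen's inequality.
\end{IEEEproof}

Let $\C$ be any code and let $x$ be a set of $j\leq k-2$ codewords. Denote by $S(x)$ the set of coordinates that separate $x$. Let $G_i^x$ be the hypergraph on $\C\setminus x$ whose edges are the $(k-j)$-sets $y$ such that coordinate $i$ separates $x\cup y$. It has no edges if $i\notin S(x)$. Otherwise it is complete $(b-j)$-partite, with one part for each symbol that $x$ does not use in coordinate $i$. If $\C$ is a hash code, the lemma applies with $\alpha=k-j-1$ to the hypergraphs $G_i^x[A]$ induced on any nonempty $A\subseteq\C\setminus x$, and gives
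\begin{equation}
\Lambda_j\sum_{i=1}^n\tau(G_i^x[A])\geq\log\frac{|A|}{k-j-1}\,.
\label{eq:H}
\end{equation}
To prove $R_{(b,k)}\leq R$, one shows that \emph{every} code of larger rate violates \eqref{eq:H} for some $x$ and some large $A$.

For example, take $j=k-2$, a uniformly random $x$, and $A=\C\setminus x$. By Maclaurin's inequality, as $|\C|\to\infty$,
\begin{equation}
\Pr[i\text{ separates $k-1$ random codewords}]\leq\theta_{k-1}+o(1)\,,
\label{eq:mac}
\end{equation}
and the upper bound in \eqref{eq:FK} follows. In \cite{CD}, \cite{DCD} the set $x$ is instead drawn uniformly from a random class of a partition of $\C$ into subcodes of unbounded size.

All our codes come from the following ensemble. Given $0<R<\log b$, draw $N_0=\lceil2^{nR+1}\rceil$ independent uniform words. Then delete a set of words of expected size $o(N_0)$. This set always includes the repeated words, whose expected number is at most $N_0^2b^{-n}$. By the inequalities of Markov and Hoeffding, with probability tending to one the remaining code satisfies $2^{nR}\leq|\C|\leq2^{nR+2}$, and each symbol has frequency $1/b+o(1)$, uniformly over the coordinates. We call such a sequence of codes \emph{balanced of rate $R$}.

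We write $D(\cdot\|\cdot)$ for the divergence in bits, both for distributions and for Bernoulli parameters, and $u$ for the uniform distribution on the alphabet. For $0<\xi,\theta<1$, the inequality $\ln z\geq1-1/z$ gives
\begin{equation}
D(\xi\theta\|\theta)\geq\theta\,(\xi\ln\xi-\xi+1)\log e\,.
\label{eq:poisson}
\end{equation}

\section{Bounding the Quadratic Form from Below}
\label{sec:sub}

Let $2\leq j\leq k-2$. For a subcode $B$, let $f_{i|B}$ be the distribution of its $i$-th coordinate. Let $\psi(p)$ be the probability that $j$ independent samples from $p$ are all different. For a balanced code, partitioned into subcodes $B_\omega$ of relative sizes $\lambda_\omega$, the quadratic form by which \cite{DCD} expresses $\mathbb{E}\,\tau(G_i^x)$ reduces to
$$
\frac{b-j}{b}\sum_\omega\lambda_\omega\psi(f_{i|B_\omega})+o(1)\,.
$$
A partition is therefore useful only if it lowers $\psi$. We show that this has a cost in divergence, and that a random code offers only about $nR$ bits of divergence in total. Define, with $0^0=1$,
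$$
\kappa_j=\frac{jb\ln2}{2(b-1)}\left(\frac{b(j-2)}{(b-2)(j-1)}\right)^{j-2}.
$$

\begin{lemma}
\label{le:schur}
For every distribution $p$ on $b$ symbols,
$$
\psi(p)\geq\theta_j\bigl(1-\kappa_jD(p\|u)\bigr)\,.
$$
\end{lemma}
\begin{IEEEproof}
We have $\psi=j!\,e_j$, where $e_j$ is the elementary symmetric polynomial. Let $p$ be positive with $p_1>p_2$, put $v=p_1+p_2$, and let $\partial=\partial/\partial p_1-\partial/\partial p_2$. By Maclaurin's inequality,
\begin{align*}
-\frac{\partial\psi}{\theta_j}&=\frac{j!}{\theta_j}(p_1-p_2)\,e_{j-2}(p_3,\ldots,p_b)\\
&\leq(p_1-p_2)\frac{j(j-1)b}{b-1}\left(\frac{b(1-v)}{b-2}\right)^{j-2}.
\end{align*}
Since $v(1-v)^{j-2}\leq\frac1{j-1}\bigl(\frac{j-2}{j-1}\bigr)^{j-2}$, this is at most
$$
\kappa_j\,\frac{2(p_1-p_2)}{v\ln2}\leq\kappa_j\log\frac{p_1}{p_2}=\kappa_j\,\partial D(p\|u)\,.
$$
By Schur's criterion, the symmetric function $\psi/\theta_j+\kappa_jD(\cdot\|u)$ is Schur-convex. Its minimum is thus attained at $u$, where it equals $1$. Distributions with zero entries follow by continuity.
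\end{IEEEproof}

\begin{prop}
\label{pr:div}
For $0<R<\log b$ and $\epsilon>0$ there are a constant $M$ and balanced codes of rate $R$ in which every subcode $B$ with $|B|\geq M$ satisfies
\begin{equation}
\sum_{i=1}^nD(f_{i|B}\|u)\leq n(R+\epsilon)\,.
\label{eq:div}
\end{equation}
\end{prop}
\begin{IEEEproof}
Choose $M$ with $b\log(M+1)<M\epsilon$. The probability that $M$ random words have coordinate distributions $p^{(1)},\ldots,p^{(n)}$ is at most $2^{-M\sum_iD(p^{(i)}\|u)}$, and there are at most $(M+1)^{bn}$ such sequences. Hence the probability that some $M$ of the drawn words violate \eqref{eq:div} is at most
$$
N_0^M(M+1)^{bn}2^{-Mn(R+\epsilon)}=o(1)\,.
$$
For larger $B$, the distribution $f_{i|B}$ is the average of $f_{i|B'}$ over the $M$-subsets $B'$ of $B$. So \eqref{eq:div} follows by convexity.
\end{IEEEproof}

Combining the two statements we obtain our first limit.

\begin{teo}
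\label{th:sub}
Let $b\geq k\geq4$ and
$$
0<R<P(b,k):=\min_{2\leq j\leq k-2}\left(\kappa_j+\frac1{F_j}\right)^{-1}.
$$
There are a constant $M$ and, for all large $n$, a code $\C$ with $|\C|\geq2^{nR}$ and the following property. For every $2\leq j\leq k-2$ and every subcode $B$ with $|B|\geq M$, inequality \eqref{eq:H} with $A=\C\setminus x$ holds on average over the $j$-subsets $x$ of $B$. Moreover, $P(k,k)\geq F(1-kF)$.
\end{teo}
\begin{IEEEproof}
Take the codes of Proposition~\ref{pr:div}, with $M\geq k$. For a uniform $j$-subset $x$ of $B$,
$$
\Pr[i\in S(x)]=\frac{|B|^j}{|B|^{\underline j}}\,\psi(f_{i|B})\geq\psi(f_{i|B})\,.
$$
Lemma~\ref{le:schur} and \eqref{eq:div} give $\mathbb{E}|S(x)|\geq n\theta_j(1-\kappa_j(R+\epsilon))$. For $i\in S(x)$ we have $\tau(G_i^x)=(b-j)/b+o(1)$. So the left side of \eqref{eq:H} has average at least
$$
nF_j\bigl(1-\kappa_j(R+\epsilon)\bigr)-o(n)\,.
$$
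Since $R<F_j(1-\kappa_jR)$, this exceeds $nR+2\geq\log|\C|$ if $\epsilon$ is small and $n$ is large.

For the last claim, the base of the power in $\kappa_j$ equals $1+\frac{2j-2-b}{(b-2)(j-1)}\leq1+\frac1{j-1}$. Hence $\kappa_j\leq\frac{e\ln2}{2}b<b$. Now let $b=k$, so that $\theta_{k-2}=kF/2$ and $\theta_{k-3}=k^2F/6$. Then $F_{k-3}=\frac{kF}2\log\frac32\geq F$ for $k\geq5$. If $2\leq j\leq k-4$, then $k\geq6$ and $\Lambda_j\geq1/k$, so $F_j\geq\theta_{k-3}/k\geq F$. Thus $P(k,k)\geq F/(1+kF)\geq F(1-kF)$.
\end{IEEEproof}

In Table~\ref{tab:limits} the minimum is always attained at $j=k-2$.

\begin{rem}
The expression for $P(b,k)$ is the one in \eqref{eq:conj}, with $\kappa_j$ in place of $1/\log\frac b{j-1}$. Lemma~\ref{le:schur}, applied to a distribution uniform on $j-1$ symbols, shows that $\kappa_j$ is at least as large. For $b=k\to\infty$, the bound \eqref{eq:conj} improves on $F$ by a relative amount of order $kF$. By Theorem~\ref{th:sub}, no partition can give a larger order.
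\end{rem}

\section{Arbitrary Selection of the Codewords}
\label{sec:weak}

One can leave the setting of Theorem~\ref{th:sub} by choosing correlated words, for instance two words at small distance, or by choosing $A$ as a function of $x$. Some restriction on $A$ is needed for any limit to exist, because for $|A|=k-j$ inequality \eqref{eq:H} implies the hash property itself. We only ask that $|A|$ exceed a constant.

Call $\C$ an \emph{$L$-weak} $(b,k)$-hash code if, given any $k-2$ codewords and any $L$ further ones, two of the latter complete the former to a set of $k$ words separated by some coordinate. The $2$-weak codes are the hash codes. Let $W_{(b,k)}$ be the supremum over $L$ of the largest asymptotic rate of $L$-weak codes.

In an $L$-weak code, let $x$ be a set of $j\leq k-2$ words. Among any $L+k-j-2$ other words there is an edge of some $G_i^x$: add $k-j-2$ of them to $x$ and use the definition. So Lemma~\ref{le:hansel} applies to every $A\subseteq\C\setminus x$ with $\alpha=L+k$. In particular \eqref{eq:mac} still gives $W_{(b,k)}\leq F$.

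The first part of the next proposition is the usual expurgation bound for hash distances (see \cite{BBDK}, \cite{DD}).

\begin{prop}
\label{pr:dist}
Let $2\leq j\leq k-2$, $0<\delta<\theta_j$ and $0<R<\log b$, with $(j-1)R<D(\delta\|\theta_j)$.
\begin{enumerate}
\item There are balanced codes of rate $R$ in which $|S(x)|\geq\delta n$ for every set $x$ of $j$ codewords.
\item If $j=k-2$ and $R<\delta\log\frac b{k-1}$, then for some $L$ and $\epsilon>0$ these codes can be chosen to be $L$-weak even when any $\lceil\epsilon n\rceil$ coordinates are ignored.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
For $j$ random words, $|S(x)|$ is binomial with parameters $n$ and $\theta_j$. The expected number of sets $x$ with $|S(x)|<\delta n$ is therefore at most $N_0^j2^{-nD(\delta\|\theta_j)}=o(N_0)$. Deleting one word from each proves the first part.

For the second, choose $\epsilon>0$ so that $\delta'=\delta-2\epsilon$ still satisfies $R<\delta'\log\frac b{k-1}$. Condition on $k-2$ of the drawn words, forming a set $x$ with $|S(x)|\geq\delta n$, and fix the ignored coordinates. At least $\delta'n$ coordinates of $S(x)$ remain. If $L$ other words contain no suitable pair, then in each of these coordinates they use at most one symbol not used by $x$. In one coordinate this has probability at most $b\,(\frac{k-1}{b})^L$, which is below $1$ for large $L$. A union bound over all choices gives a failure probability at most
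$$
2^nN_0^{L+k-2}\left(b\Bigl(\frac{k-1}b\Bigr)^L\right)^{\delta'n}.
$$
The coefficient of $nL$ in the exponent is $R-\delta'\log\frac b{k-1}<0$. So this tends to zero once $L$ is a large enough constant.
\end{IEEEproof}

Let $\delta^*$ be the solution in $(0,\theta_{k-2})$ of
\begin{equation}
D(\delta\|\theta_{k-2})=(k-3)\,\delta\log\frac b{k-1}\,.
\label{eq:delta}
\end{equation}
It exists and is unique, since the left side decreases to zero and the right side increases from zero.

\begin{teo}
\label{th:weak}
Let $b\geq k\geq4$ and
$$
0<R<Q(b,k):=\delta^*\log\frac b{k-1}\,.
$$
There are constants $L,M$ and, for all large $n$, an $L$-weak code with $|\C|\geq2^{nR}$ which satisfies \eqref{eq:H} for every $0\leq j\leq k-2$, every set $x$ of $j$ codewords and every $A\subseteq\C\setminus x$ with $|A|\geq M$. Moreover, for all $k\geq4$,
$$
0.229\,\frac{k!}{k^{k-1}}\leq Q(k,k)\leq W_{(k,k)}\leq\frac{k!}{k^{k-1}}\,.
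$$
\end{teo}
\begin{IEEEproof}
Both parts of Proposition~\ref{pr:dist} apply to sets of $k-2$ words with $\delta=\delta^*$. Given any $j$, $x$ and $A$, ignore the $\lceil\epsilon n\rceil$ coordinates where $\tau(G_i^x[A])$ is largest. They carry at least a fraction $\epsilon$ of the sum. Lemma~\ref{le:hansel}, applied to the others, gives
$$
(1-\epsilon)\Lambda_j\sum_{i=1}^n\tau(G_i^x[A])\geq\log\frac{|A|}{L+k}\,.
$$
The right side is at least $(1-\epsilon)\log|A|$ when $|A|\geq M=(L+k)^{1/\epsilon}$. This proves \eqref{eq:H}.

It remains to estimate $Q(k,k)$. The number $\xi=0.3178$ satisfies $\xi\ln\xi-\xi+1\geq\xi$, and $(k-3)\log\frac k{k-1}<\log e$. By \eqref{eq:poisson}, the left side of \eqref{eq:delta} is thus the larger one at $\delta=\xi\theta_{k-2}$. Hence $\delta^*\geq\xi kF/2$, and
$$
Q(k,k)\geq\frac{\xi kF}{2}\cdot\frac{\log e}{k}\geq0.229\,F\,.
$$
\end{IEEEproof}

\begin{rem}
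For $b=k=4$ we have $\delta^*=1/2$, so $Q(4,4)=\frac12\log\frac43>0.2075$, while the bound of \cite{DGR} is $6/19<0.3158$. For fixed $k$ and $b\to\infty$, the left side of \eqref{eq:delta} is $(1-\delta)\log b+O(1)$, so $Q(b,k)\sim\frac{\log b}{k-2}$. Blackburn and Wild \cite{BW} showed by a different argument that $R_{(b,k)}\leq\frac{\log b}{k-1}$. For large $b$, inequality \eqref{eq:H} on large subcodes therefore cannot give the true value of $R_{(b,k)}$.
\end{rem}

\section{Replacing the Covering Lemma}
\label{sec:sizes}

When $j$ is close to $b$, the parts of $G_i^x$ contain only a small fraction of the code. One may hope that a covering lemma designed for small parts would do much better than Lemma~\ref{le:hansel}.

Let $c\geq d\geq2$ and $0<\rho\leq1$. Let $m(N)$ be the least number of complete $c$-partite $d$-uniform hypergraphs, with all parts of size at most $\rho N/c$, that cover all $d$-subsets of $N$ vertices. Put $\pi_t=c^{\underline t}/c^t$ and
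$$
\Phi=\rho^{d-1}\pi_{d-1}\log(c-d+2)\,.
$$
The argument of \cite{FK} bounds $m(N)$ from below. Given a covering by $c$-partite hypergraphs $G_i$, fix $d-2$ random vertices. The pairs that complete them to an edge of $G_i$ form a $(c-d+2)$-partite graph, and these graphs cover all pairs of the other vertices. Averaging Lemma~\ref{le:hansel} gives
\begin{equation}
\log(N-d+2)\leq\log(c-d+2)\sum_iq_i\,,
\label{eq:FKcover}
\end{equation}
where $q_i$ is the probability that $d-1$ distinct random vertices lie in different parts of $G_i$. Under our size constraint $q_i\leq\rho^{d-1}\pi_{d-1}+o(1)$. This proves the first inequality of the next theorem. The second is proved in Section~\ref{sec:constr}.

\begin{teo}
\label{th:cover}
For fixed $c\geq d\geq2$ and $0<\rho\leq1$, as $N\to\infty$,
$$
\frac{1-o(1)}{\Phi}\leq\frac{m(N)}{\log N}\leq\frac{\gamma^{-1}+\eta+o(1)}{\Phi}\,,
$$
where $\eta=\rho\,cd\,\frac{\ln(c-d+2)}{c-d+1}$ and, with $w$ ranging over the integers,
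$$
\gamma=\max\left\{\frac1{e(d-1)},\ \max_{2\leq w\leq c}\Bigl(1-\tbinom d2\frac wc\Bigr)\frac{\log w}{\log c}\right\}.
$$
\end{teo}

Thus for $\rho\to0$ the bound \eqref{eq:FKcover} loses at most a factor $e(d-1)+o(1)$. If in addition $c$ is large compared with $d$, the factor is close to $1$.

To return to hashing, let $2\leq d\leq k-2$ and $j=k-d$. Call a code \emph{$d$-coverable} if the following holds for every set $x$ of $j$ codewords. There are complete $(b-j)$-partite $d$-uniform hypergraphs $G_i'$ on $\C\setminus x$, for $i\in S(x)$, which cover all $d$-subsets of $\C\setminus x$, and $G'_i$ has the same part sizes as $G_i^x$. Hash codes are $d$-coverable. A $d$-coverable code satisfies, for every $x$, \emph{every} valid covering inequality that depends only on the number of vertices and the sizes of the parts. Let $U_d(b,k)$ be the largest asymptotic rate of such codes.

\begin{teo}
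\label{th:sizes}
For $2\leq d\leq k-2$ we have $U_d(b,k)\leq F$ and
$$
U_d(k,k)\geq\frac{F}{6d+2d^3/k}\,.
$$
If $d\geq3$ is fixed, $t=b-k\to\infty$ and $t^2\log t=o(k)$, then $U_d(b,k)=(1-o(1))F$.
\end{teo}
\begin{IEEEproof}
The numbers $q_i$ in \eqref{eq:FKcover} depend only on the part sizes. Averaging \eqref{eq:FKcover} over $x$ and using \eqref{eq:mac} gives $U_d\leq F$.

For the lower bounds take $c=b-j$ and $\rho=c/b$, so that $\theta_j\Phi=F$. We claim that $U_d\geq R$ whenever, for some $0<\xi<1$,
\begin{equation}
R<\frac{\xi F}{\gamma^{-1}+\eta}\,,\qquad(j-1)R<D(\xi\theta_j\|\theta_j)\,.
\label{eq:two}
\end{equation}
Use the first part of Proposition~\ref{pr:dist} with $\delta=\xi\theta_j$, and let $N=|\C|-j$. For fixed $\epsilon>0$ and large $n$, all parts of all $G_i^x$ with $i\in S(x)$ have size at least $(1-\epsilon)N/b$. Apply Theorem~\ref{th:cover} with $(1-\epsilon)\rho$ in place of $\rho$. For small $\epsilon$, the first condition in \eqref{eq:two} gives a covering by at most $\xi\theta_jn\leq|S(x)|$ hypergraphs with parts of size at most $(1-\epsilon)N/b$. Add empty hypergraphs if necessary, and then enlarge the parts to the prescribed sizes. This is possible because those sizes add up to at most $N$ in each coordinate. The claim follows.

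If $b=k$, then $\gamma^{-1}+\eta\leq e(d-1)+d^3\ln2/k$. So $R=F/(6d+2d^3/k)$ satisfies the first condition with $\xi=1/2$. It also satisfies the second, because $(j-1)R\leq kF/12$, while \eqref{eq:poisson} and $\theta_j\geq kF/2$ give $D(\theta_j/2\|\theta_j)>kF/10$.

In the last case $c=t+d\to\infty$, and $w=\lfloor c/\log c\rfloor$ shows that $\gamma\to1$. Also $\eta=O(t\log t/b)\to0$. Since $j\leq k-3$,
$$
(j-1)F\leq k\,\theta_j\frac{(t+3)^2}{b^2}\log(t+2)=o(\theta_j)\,.
$$
By \eqref{eq:poisson}, for every fixed $\xi<1$ the second condition eventually holds for all $R\leq F$. Letting $\xi\to1$ completes the proof.
\end{IEEEproof}

\section{Construction of the Coverings}
\label{sec:constr}

Placing the vertices in the parts independently covers a given $d$-set with probability of order $\rho^d$, and we need order $\rho^{d-1}$. We split the vertices into clusters and treat the $d$-sets according to how many clusters they meet, in the spirit of Roux-type constructions \cite{Roux}. In the main case two vertices of one cluster must be separated by the symbols which the other clusters leave unused, and these symbols are not known in advance.

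This is a problem of zero-error coding for a compound channel. The next lemma is a special case of the theorem of Gargano, K\"orner and Vaccaro on the capacity of a family of graphs \cite{GKV}. We include a proof, which adapts their idea of locating an extreme position where two sequences differ (see also \cite{Simonyi}).

\begin{lemma}
\label{le:gkv}
Fix integers $w\geq s\geq2$ and $T\geq r\geq1$, and $\epsilon>0$. For all large $\ell$ there is a set $\Y$ of $T\times\ell$ arrays over $\Z_w$ with
$$
\log|\Y|\geq(1-\epsilon)\,r\ell\,\frac sw\log s
$$
and the following property. For any set $J$ of $r$ rows, any $s$-sets $E_t\subseteq\Z_w$ $(t\in J)$ and any distinct $y,z\in\Y$, there are $t\in J$ and a column $i$ such that $y_{t,i}$ and $z_{t,i}$ are different elements of $E_t$.
\end{lemma}
\begin{IEEEproof}
Number the choices of $(J,(E_t)_{t\in J})$ by $\nu=1,\ldots,\Delta$. Let $V$ be the set of $T\times wh$ arrays in which every row contains every symbol $h$ times. Call two arrays of $V$ $\nu$-equivalent if they differ only in positions $(t,i)$, $t\in J$, where both entries lie in $E_t$. This is an equivalence relation, and each class has
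$$
Z=\bigl((sh)!/(h!)^s\bigr)^r
$$
elements. Fix $h$ so large that $\log Z\geq(1-\epsilon/2)rsh\log s$. Put $q=|V|/Z$, and let $\chi_\nu:V\to\Z_q$ be a map whose fibres are the $\nu$-classes.

Consider families $v=(v_a)$ of arrays of $V$, indexed by $a\in\{1,\ldots,g\}^\Delta$. Let $\mathbf e_\nu$ be the unit vectors of $\Z^\Delta$. For $a\in\{1,\ldots,g+1\}^\Delta$ define
$$
\chi(v)_a=\sum_{\nu=1}^\Delta\chi_\nu(v_{a-\mathbf e_\nu})\,,
$$
omitting the terms whose index is out of range. Some fibre of $\chi$ has size at least
$$
|V|^{g^\Delta}q^{-(g+1)^\Delta}=Z^{(1-o(1))g^\Delta}\qquad(g\to\infty)\,.
$$
Let $v\neq v'$ belong to it, and fix $\nu$. Among the indices with $v_a\neq v'_a$, choose one with $a_\nu$ largest. For $\mu\neq\nu$, the index $a+\mathbf e_\nu-\mathbf e_\mu$ has a larger $\nu$-th entry, so either it is out of range or $v$ and $v'$ agree there. Comparing $\chi(v)$ and $\chi(v')$ at $a+\mathbf e_\nu$ gives $\chi_\nu(v_a)=\chi_\nu(v'_a)$. Thus $v_a$ and $v'_a$ are distinct and $\nu$-equivalent, which provides the required position.

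Write the arrays of each family side by side, with $g$ fixed and large. This gives the lemma for $\ell=whg^\Delta$, with $2\epsilon/3$ in place of $\epsilon$. Cartesian powers, padded with constant columns, give all large $\ell$.
\end{IEEEproof}

We now prove the second inequality of Theorem~\ref{th:cover}. Fix a rational $0<\sigma<\rho$, then a small $\epsilon>0$ with $(1+\epsilon)\sigma<\rho$, and then a large integer $H$. All our parts will have size at most $(1+\epsilon)\sigma N/c$. This leaves room to add fewer than $H$ dummy vertices, so we may split the vertices into $H$ clusters of size $N/H$.

\textbf{Sets that meet $d$ clusters.} For each choice of $d$ clusters, take the hypergraph which has them as its nonempty parts. The parts are small enough if $H\geq c/\sigma$. This uses $\binom Hd=O(1)$ hypergraphs.

\textbf{Sets that meet at most $d-2$ clusters.} Activate the clusters independently with probability $\sigma$, and put each vertex of an active cluster in an independent uniform part. A given set of this kind is an edge with probability at least $\sigma^{d-2}\pi_d$. The relative size of a part is an average of $H$ independent variables in $[0,1]$ with mean $\sigma/c$. Hence the probability that some part is too large tends to zero as $H\to\infty$, uniformly in $N$. After discarding such outcomes, the set is still covered with probability at least $(1-\epsilon)\sigma^{d-2}\pi_d$. There are fewer than $N^d$ sets, so by the union bound
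\begin{equation}
\frac{d\ln N}{(1-\epsilon)\sigma^{d-2}\pi_d}+1
\label{eq:random}
\end{equation}
hypergraphs suffice. As $\epsilon\to0$ and $\sigma\to\rho$, the coefficient of $\log N$ in \eqref{eq:random} tends to $\eta/\Phi$.

\textbf{Sets that meet $d-1$ clusters, first scheme.} Label the parts by $\Z_c$ and put $\beta=1/(d-1)$. Give each cluster one of the following states, independently:
\begin{itemize}
\item \emph{frozen at $a$}, with probability $\sigma(1-\beta)/c$ for each $a\in\Z_c$;
\item \emph{free with shift $a$}, with probability $\sigma\beta/c$ for each $a\in\Z_c$;
\item \emph{idle}, with the remaining probability.
\end{itemize}
An assignment of states to all clusters is a \emph{pattern}. The probabilities are rational, so there is a finite list of $T$ patterns whose empirical distribution is exactly this product distribution. Call a pattern \emph{regular} if each state occurs at most $1+\epsilon$ times as often as expected. The fraction of irregular patterns in the list tends to zero as $H\to\infty$. Put
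$$
\lambda=\sigma^{d-1}\beta(1-\beta)^{d-2}\pi_{d-2}\,,\qquad s=c-d+2\,,
$$
and take $H$ so large that this fraction is at most $\epsilon\lambda$.

Apply Lemma~\ref{le:gkv} with $w=c$ and $r=\lceil(1-\epsilon)\lambda T\rceil$, choosing $\ell$ just large enough for it to guarantee $|\Y|\geq N$. Choose $N/H$ arrays of $\Y$ and use this same set to name the vertices of each cluster. For each regular pattern $t$ and each column $i$, form a hypergraph as follows. A cluster frozen at $a$ is put entirely in part $a$. In a cluster which is free with shift $a$, the vertex named $y$ is put in part $y_{t,i}+a$. Idle clusters are left out.

The frozen clusters contribute at most $(1+\epsilon)\sigma(1-\beta)N/c$ vertices to a part. For each name $y$, exactly one shift sends $y$ to that part, so the free clusters contribute at most $(1+\epsilon)\sigma\beta N/c$. The size constraint is therefore met.

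Consider a set with two vertices $y,z$ in one cluster and one vertex in each of $d-2$ others. In a fraction $\lambda$ of the patterns, the first cluster is free and the other $d-2$ are frozen at different symbols. At least $r$ of these patterns are regular; let $J$ consist of $r$ of them. For $t\in J$, let $E_t$ be the set of the $s$ symbols which the shift of the first cluster sends to the parts not taken by those $d-2$ clusters. Lemma~\ref{le:gkv} gives a pair $(t,i)$ whose hypergraph contains our set as an edge. The number of hypergraphs is at most
\begin{equation}
T\ell\leq\frac{\log N}{(1-\epsilon)^2\lambda\,\frac sw\log s}+O(1)\,.
\label{eq:count}
\end{equation}
Here $w=c$, $\pi_{d-2}\,s/c=\pi_{d-1}$ and $(1-\beta)^{d-2}\geq1/e$. As $\epsilon\to0$ and $\sigma\to\rho$, the coefficient of $\log N$ therefore has limit at most $e(d-1)/\Phi$.

\textbf{Sets that meet $d-1$ clusters, second scheme.} Let $w\geq2$ satisfy $\binom d2w<c$. Form $\lfloor c/w\rfloor$ disjoint groups of $w$ parts, each labelled by $\Z_w$. The non-idle states are now the pairs of a group and a shift $a\in\Z_w$, each with probability $\sigma/c$. In such a state, the vertex named $y$ is put in part $y_{t,i}+a$ of the group. For regular patterns the parts again have size at most $(1+\epsilon)\sigma N/c$. The fraction of patterns in which $d-1$ given clusters receive different groups is
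$$
\lambda=\lfloor c/w\rfloor^{\underline{d-1}}\Bigl(\frac{w\sigma}c\Bigr)^{d-1}\geq\sigma^{d-1}\Bigl(1-\tbinom d2\frac wc\Bigr)\,.
$$
In these patterns our set is an edge as soon as $y_{t,i}\neq z_{t,i}$. So the same argument, using Lemma~\ref{le:gkv} with $s=w$, gives \eqref{eq:count} with the new values of $\lambda$, $s$ and $w$. Since $\Phi\leq\rho^{d-1}\log c$, the denominator in \eqref{eq:count} has limit at least
$$
\Bigl(1-\tbinom d2\frac wc\Bigr)\frac{\log w}{\log c}\,\Phi\,.
$$

The better of the two schemes thus has limiting coefficient at most $1/(\gamma\Phi)$. Adding \eqref{eq:random} completes the proof of Theorem~\ref{th:cover}.

For $b=k$, Theorems~\ref{th:weak} and \ref{th:sizes} indicate what an improvement of the Fredman--Koml\'os bound by an unbounded factor would require. It cannot come from \eqref{eq:H} on large subcodes. If it uses only the part sizes of the hypergraphs $G_i^x$, it must leave an unbounded number $d$ of words free. The theorems do not cover other uses of the way parts in different coordinates intersect. We also do not know whether the factor $e(d-1)$ in Theorem~\ref{th:cover} can be replaced by a constant when $c=d$. If it can, part sizes alone would give only an absolute constant factor for each fixed $d$, as $k\to\infty$.

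\end{document}
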